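# ON THE EXACT SIZE OF THE WEAK EDGE IN BOOSTING REGRESSION AND CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

Jiang (2002) proved that, on almost every sample, the common base learners for boosting beat random guessing by a positive amount, however the data are labeled and weighted. The guaranteed amount is the angular span of the base hypothesis space. We find its exact order for $m$ independent predictors with a bounded density in dimension $d\ge2$. In regression the order is $m^{-(d+3)/(d+1)}(\log m)^{(d+2)/(d+1)}$, for half-spaces and for every larger sign-valued space of bounded complexity. In classification it is $m^{-(d+1)/(2d)}$ for half-spaces. One curved feature multiplies this by $\sqrt{\log m}$, and further enrichment of bounded complexity gains only a constant factor. For the curved spaces, which include small neural nets and mixtures of two experts, we also find the order of the edges that AdaBoost obtains on noisy data, and we show that boosting forever is inconsistent.

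*Key words and phrases.* Angular span, boosting, discrepancy, matching pursuit, overfit, random design, Riesz product, weak hypotheses.

## 1. Introduction.

**1.1. *Background and problems.*** The training error of AdaBoost falls at a rate set by the gaps between $1/2$ and the weighted errors of its base hypotheses. Schapire, Freund, Bartlett and Lee (1998) asked how small these gaps become. Jiang (2002, Corollary 1) bounded them below by half the *angular span*, or a-span, of the base hypothesis space. He showed that the a-span is almost surely positive for the usual spaces, and he gave a parallel theory for least squares boosting. His positivity argument rests on a nonsingular matrix and gives no rate. For thresholds on a line he found the order $1/m$. *How large are the two a-spans of a random sample in higher dimensions?*

The best available answers come from geometric discrepancy. Mannor and Meir (2002) applied the method of Alexander (1990) to linear base learners. Alon, Gonen, Hazan and Moran (2023) showed that half-spaces have classification a-span of order $m^{-(d+1)/(2d)}$ on well-separated sets such as grids. Da Cunha, Larsen and Zou (2026) studied stumps and boxes on the most favorable point sets. For boxes with weights of equal size, sharp bounds are due to Wei (2026) and Wengiel (2026).

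A random sample is not well separated, and boosting may move its weight onto the closest points. The smallest distance in the sample has order $m^{-2/d}$. With this separation, Alexander's method gives only $m^{-1/2-1/d}$ in classification and $m^{-1-2/d}$ in regression. In the plane, thresholds on one coordinate already do as well.

**1.2. *Results and approaches.*** Put
$$A_m=m^{-(d+3)/(d+1)}(\log m)^{(d+2)/(d+1)},\qquad B_m=m^{-(d+1)/(2d)}(\log m)^{1/2}.$$
Theorem 1 shows that the regression a-span has order $A_m$ for all regular spaces that contain the half-spaces. Theorem 2 shows that the classification a-span has order $m^{-(d+1)/(2d)}$ for half-spaces, and order $B_m$ once a curved feature is available. The lower bounds hold simultaneously for all responses and all weights.

The two problems are governed by different parts of the sample. In classification the hardest weights are spread over a fixed fraction of the points. In regression they sit on roughly $m^{2/(d+1)}$ unusually close pairs. To analyze those pairs we show that every large subset of them has many crowded slabs. We then use resampling to turn one hard weight vector into a shattered set, and we show that the crowded slabs rule out such a set.

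Several tools are borrowed. The slab functions are smooth versions of the finite differences of Chazelle, Matoušek and Sharir (1995). The upper bounds pair nearby points, as in Matoušek, Welzl and Wernisch (1993). Riesz products entered discrepancy theory with Halász (1981). Products with random coefficients and a nearly linear response are used by Wengiel (2026), and related exponential averages by Bilyk, Neumayer and Ullrich (2026).

Regression is treated in Sections 2 and 3, and classification in Sections 4–6. Section 6 proves, for curved base spaces, Jiang's conjecture that boosting forever is suboptimal with multidimensional random predictors. The upper bounds and one geometric estimate are in the Appendix.

## 2. Angular span for regression.

Let $X_1,\dots,X_m$ be i.i.d. with a bounded density on $[0,1]^d$, where $d\ge2$. Let $H$ be a space of sign-valued functions. For a signed measure $\nu$ on the cube, with total variation $\|\nu\|$, put $D_H(\nu)=\sup_{h\in H}|\int h\,d\nu|$. We identify $w\in\mathbb R^m$ with the measure having mass $w_i$ at $X_i$. Jiang's regression and classification a-spans are then
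$$\operatorname{asp}(H)=\inf_{w\ne0}\frac{D_H(w)^2}{m\|w\|_2^2},\qquad \operatorname{asp}_c(H)=\inf_{w\ne0}\frac{D_H(w)}{\|w\|_1}.$$

Call $H$ *regular* if it is a Borel-parametrized family of finite VC dimension whose members change sign a uniformly bounded number of times on each axis-parallel line. For a function $g$, let
$$H_g=\{\operatorname{sgn}(\langle v,x\rangle+s\,g(x)-b):v\in\mathbb R^d,\ s,b\in\mathbb R\},$$
with $\operatorname{sgn}(0)=1$. Thus $H_0$ consists of the half-spaces. We say that $H$ *contains* $H_g$ if, on each finite set, every member of $H_g$ agrees with a member of $H$ or its negative. A *curved feature* is a function $g$ that is $C^2$ near the cube and has $\partial^2g/\partial x_1^2\ne0$ on the cube.

We write $\lambda=\log m$, measure distances in the maximum norm, and let $r_i$ be the distance from $X_i$ to its nearest neighbor. "With high probability" means with probability tending to one. Constants $c,C>0$ may depend on $d,H,g$ and the distribution of the data. The standard symmetrization, contraction and concentration inequalities that we use are in Boucheron, Lugosi and Massart (2013).

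For lower bounds we may assume that the sample is uniform. Indeed, rejection sampling realizes our sample, with high probability, as a subset of a uniform sample of size $Cm$, and adding points can only decrease $\inf_wD_H(w)/\|w\|_p$.

**2.1. *Slab functions.*** Let $g$ be zero or a curved feature, and write $D=D_{H_g}$. For $\theta\in\mathbb R^d$ put
$$\varphi_\theta(x)=x_d+\sum_{k<d}\theta_kx_k+\theta_d\,g(x).$$
Fix a smooth probability density $a$ supported in $\{|\theta|\le\theta_0\}$. The constant $\theta_0$ is small enough for Lemma 7 below, and so small that $\varphi_\theta(x)-x_d$ has supremum and Lipschitz constant at most $1/2$. The parameters $\omega=(\theta,b)$, with $|\theta|\le\theta_0$ and $|b|\le3$, carry the measure $d\omega=a(\theta)\,d\theta\,db$ of total mass $6$.

Fix a smooth $\psi$ supported in $[-1,1]$, positive on $[-1/2,1/2]$, orthogonal to the polynomials of degree less than $d$, and with $\int\psi^2=1$. For a width $0<\delta<1$ define
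$$\psi_\omega(x)=\psi\Big(\frac{\varphi_\theta(x)-b}{\delta}\Big),\qquad \kappa(x,y)=\frac1\delta\int\psi_\omega(x)\psi_\omega(y)\,d\omega,$$
$$T\nu(\omega)=\int\psi_\omega\,d\nu,\qquad U\nu(x)=\int\kappa(x,y)\,d\nu(y)=\frac1\delta\int\psi_\omega(x)\,T\nu(\omega)\,d\omega .$$
The *slab* $S_\omega$ is $\{|\varphi_\theta-b|\le\delta\}$, and its *core* is $\{|\varphi_\theta-b|\le\delta/2\}$.

**LEMMA 1** (Near orthogonality).

(a) *$|T\nu|\le CD(\nu)$ and $|U\nu|\le CD(\nu)$.*

(b) *$\kappa(x,x)=1$ and $|\kappa(x,y)|\le C(1+|x-y|/\delta)^{-d-1}$. The slabs containing $x$ have measure $2\delta$, and those containing both $x$ and $y$ have measure at most $C\delta^2/|x-y|$.*

(c) *If points $y_i$ lie in distinct cells of a grid of mesh at least $\delta$, then for all real $u_i$,*
$$\int\Big(\sum_iu_i\psi_\omega(y_i)\Big)^2d\omega\le C\delta\sum_iu_i^2,\qquad \sum_iU\nu(y_i)^2\le \frac{CD(\nu)^2}{\delta} .$$

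PROOF. The identity $\psi(s)=\frac12\int\psi'(u)\operatorname{sgn}(s-u)\,du$ bounds $T\nu$. The bound on $U\nu$ follows from $\int|\psi_\omega(x)|\,d\omega\le C\delta$.

In (b), only the case $r=|x-y|>4\delta$ needs proof. Write $\xi=\varphi_\theta(x)-\varphi_\theta(y)=x_d-y_d+\langle\theta,v\rangle$. If $|v|<r$, then $|x_d-y_d|=r$ and $|\xi|\ge r/2$, so no slab contains both points. Otherwise, when $\theta$ has density $a$, the variable $\xi$ has a density whose $j$th derivative is $O(r^{-j-1})$. The case $j=0$ gives the bound on common slabs. Also $\kappa(x,y)=E\Psi(\xi/\delta)$, where $\Psi(s)=\int\psi(u)\psi(u+s)\,du$ is orthogonal to the polynomials of degree less than $d$. Taylor expansion of the density gives $|\kappa(x,y)|\le C(\delta/r)^{d+1}$.

In (c), the matrix $[\kappa(y_i,y_l)]$ has bounded absolute row sums, which gives the first inequality. By Cauchy–Schwarz and (a), it follows that $\sum u_iU\nu(y_i)\le C\delta^{-1/2}D(\nu)\|u\|_2$, which is the second. □

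**2.2. *Weights on close pairs.*** For the rest of this section $g=0$. Put $\ell=\log(1/\delta)$ and $\gamma=1/(200d)$. In the next two lemmas $K$ is any fixed constant and $\delta$ is sufficiently small. Their failure probabilities are small enough for a union bound over subsets of the sample.

**LEMMA 2** (Crowded slabs). *Let $y_1,\dots,y_v$ be independent points of the cube with densities at most $K$, and suppose that $u=v\delta\in[\ell^{-K},\ell^K]$. Put*
$$n=\lfloor\gamma\ell/\log(1+\ell/u)\rfloor .$$
*With probability at least $1-\delta^{\gamma v/3}$, the slabs whose cores contain at least $n$ of the points have measure at least $\delta^{2\gamma}$.*

PROOF. Let $s=\ell/u$, and let $\chi_\omega$ be the indicator of the core. Define
$$n_i(\omega)=\min\Big\{n,\sum_{l\le i}\chi_\omega(y_l)\Big\},\qquad G_i=(1+s)^{n_i}\in[1,\delta^{-\gamma}],\qquad \mathcal E_i=\{n_i=n\}.$$
Divide $[-3,3]$ into equal intervals of length between $\sqrt\delta$ and $2\sqrt\delta$. Let $\bar G_i(\theta,b)$ be the average of $G_i(\theta,\cdot)$ over the interval containing $b$, and put $p_i=G_i/\bar G_i\le\delta^{-\gamma}$. The potential $\Phi_i=\int\log\bar G_i\,d\omega$ is nondecreasing in $i$ and lies in $[0,6\gamma\ell]$.

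The relative increase of $\bar G_i$ in one step is at most $s\delta^{1/2-\gamma}\le1$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$\Phi_{i+1}-\Phi_i\ge\frac s2\int_{\mathcal E_i^c}p_i\,\chi_\omega(y_{i+1})\,d\omega=\frac{s\delta}2\{1+e_1(y_{i+1})-e_2(y_{i+1})\},\tag{2.1}$$
where
$$e_1(x)=\frac1\delta\int(p_i-1)\chi_\omega(x)\,d\omega,\qquad e_2(x)=\frac1\delta\int_{\mathcal E_i}p_i\,\chi_\omega(x)\,d\omega\ge0 .$$
A core has volume at most $\delta$. Hence $\int e_2\,dx\le\delta^\gamma$ whenever $\mathcal E_i$ has measure less than $\delta^{2\gamma}$.

Next, $e_1(x)=\int f_\theta(\varphi_\theta(x))a(\theta)\,d\theta$, where $f_\theta$ is a moving average of $p_i(\theta,\cdot)-1$. We have $|f_\theta|\le\delta^{-\gamma}$. The integral of $f_\theta$ over any interval is $O(\sqrt\delta)$, because $p_i\ge0$ averages to one on each interval of the partition.

Suppose that the first $d-1$ coordinates of $\theta$ and $\theta'$ are at distance $\Delta$. There is a direction in which $\varphi_{\theta'}$ is constant and $\varphi_\theta$ has slope at least $c\Delta$. Integrating first in that direction gives
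$$\Big|\int_{[0,1]^d} f_\theta(\varphi_\theta)\,f_{\theta'}(\varphi_{\theta'})\,dx\Big|\le C\delta^{1/2-\gamma}/\Delta .$$
The pairs with $\Delta\le\delta^{1/4}$ have measure $O(\delta^{1/4})$. Therefore $\int e_1^2\,dx\le C\delta^{1/4-2\gamma}\le C\delta^\gamma$.

Call step $i+1$ poor if $\mathcal E_i$ has measure less than $\delta^{2\gamma}$ and $\Phi_{i+1}-\Phi_i<s\delta/4$. By (2.1) and Markov's inequality, a step is poor with conditional probability at most $C\delta^\gamma$. So the probability of $v/2$ or more poor steps is at most $2^v(C\delta^\gamma)^{v/2}\le\delta^{\gamma v/3}$. If there are fewer poor steps and $\mathcal E_v$ has measure less than $\delta^{2\gamma}$, then $\Phi_v\ge su/8=\ell/8>6\gamma\ell$, which is impossible. □

Fix a set $V_0$ of at most $\delta^{-15/14}$ points of the cube. Call a list of pairs $(y_i,y_i')_{i\le k}$ *$t$-heavy* if some signed measure $\nu$, supported on $V_0$ and these pairs, satisfies:

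- every atom has absolute mass at most $1$, and $\nu(\{y_i\})\ge t$ for all $i$;
- $T\nu$ is the sum of a function bounded by $K$ and a function of $L^2(d\omega)$ norm at most $\delta^{2\gamma}$.

**LEMMA 3** (Heavy pairs are rare). *Let $(y_i,y_i')_{i\le k}$ be i.i.d. pairs such that $y_i$ has density at most $K$ and no slab contains both $y_i$ and $y_i'$. Suppose that $k\delta\in[\ell^{-K},\ell^K]$. There is $C_1=C_1(K,d)$ such that, for*
$$t=C_1\,\ell^{-1}\log\big(1+\sqrt{\ell/(k\delta)}\big),$$
*the list is $t$-heavy with probability at most $\exp(-k\sqrt\ell/3)$.*

PROOF. *Step 1: resampling.* Let $M=\lceil e^{\sqrt\ell}\rceil$, and draw $M$ independent candidates for each of the $k$ pairs. Let $\mathcal B\subset\{1,\dots,M\}^k$ be the set of selections that give a $t$-heavy list. The probability in question is $E|\mathcal B|/M^k$. Let $V$ consist of $V_0$ and all candidate points, so that $|V|\le\delta^{-13/12}$.

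Call a candidate clean if its first point is farther than $\delta^{3/4}$ from all points of $V$ outside that candidate. Expose the candidates in order. Each first point comes within $\delta^{3/4}$ of $V_0$ or of an earlier candidate with conditional probability at most $C|V|\delta^{3d/4}\le C\delta^{5/12}$. The same holds in reverse order. By the binomial tail bound, fewer than $k/8$ candidates are unclean, except with probability $2(CM\delta^{5/12})^{k/16}\le\delta^{ck}$.

Put $v=\lceil k/8\rceil$. The conclusion of Lemma 2 holds for every set of $v$ first points, except with probability $(8eM)^v\delta^{\gamma v/3}\le\delta^{ck}$. We work outside these two exceptional events.

A set $J$ of indices is *shattered* if there are two distinct candidates for each $i\in J$ such that all $2^{|J|}$ choices between them extend to members of $\mathcal B$. We use the multivalued Sauer lemma [Natarajan (1989), Haussler and Long (1995)]: if all shattered sets have size at most $q$, then $|\mathcal B|\le\sum_{j\le q}\binom kjM^{2j}$. If $q\le k/4$, this gives $|\mathcal B|/M^k\le2^kM^{-k/2}$ and proves the lemma. Suppose, for a contradiction, that a set of more than $k/4$ indices is shattered.

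Designate one of the two candidates at each of these indices, and let $S$ consist of the first points of $v$ clean designated candidates. For $\sigma\in\{\pm1\}^S$, take a selection in $\mathcal B$ that uses $y\in S$ exactly when $\sigma_y=1$. Let $\nu^\sigma$ be its measure. Almost surely an unused first point is outside the support of $\nu^\sigma$. Thus $\nu_\sigma=(\nu^\sigma-\nu^{-\sigma})/2$ satisfies
$$\sigma_y\,\nu_\sigma(\{y\})\ge t/2\qquad(y\in S).$$
It is supported on $V$, and it inherits the bounds on atoms and on $T\nu$.

*Step 2: a test function.* Let $\pi$ be $d\omega$ restricted to the slabs whose cores contain at least $n$ points of $S$, and normalized to be a probability. Here $n$ is as in Lemma 2, so $d\pi\le\delta^{-2\gamma}d\omega$. For each such slab let $N_\omega$ consist of the first $n$ of these points. Define
$$\tau=\min\{1,\sqrt{\gamma\ell/n}\},\qquad P_\sigma(\omega)=\prod_{y\in N_\omega}(1+\tau\sigma_y)\ge0 .$$
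For uniform random signs, $EP_\sigma=1$ and $EP_\sigma^2=(1+\tau^2)^n\le\delta^{-\gamma}$. Hence
$$E\int T\nu_\sigma\,(P_\sigma-1)\,d\pi\le2K+\delta^{2\gamma}\delta^{-\gamma}\delta^{-\gamma/2}\le2K+1.\tag{2.2}$$

For $x\in V$, expand
$$\int\psi_\omega(x)(P_\sigma-1)\,d\pi=\sum_{\emptyset\ne J\subset S}\tau^{|J|}\Big(\prod_{y\in J}\sigma_y\Big)\int\psi_\omega(x)\,1\{J\subset N_\omega\}\,d\pi .$$
The terms with $x\in S$ and $J=\{x\}$ contribute at least $ct\tau n$ to the left side of (2.2), since $\psi_\omega\ge c$ on the core.

Let $e_x$ be the sum of the other terms. Each of their sets $J$ contains a point $y\ne x$ of $S$. By cleanness, the assumption on partners and Lemma 1(b), the slabs containing both $x$ and such a $y$ have measure at most $C\delta^{5/4}$. Orthogonality of the sign products gives
$$\begin{aligned}Ee_x^2&\le C(1+\tau^2)^n\,(\pi\otimes\pi)\{x\in S_\omega\cap S_{\omega'},\ N_\omega\cap N_{\omega'}\not\subset\{x\}\}\\&\le C\delta^{-5\gamma}\cdot\delta\cdot n\delta^{5/4}.\end{aligned}$$
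Since $n$ is at most a power of $\ell$, we get $\sum_{x\in V}E|e_x|\le C\sqrt n\,\delta^{1/24-5\gamma/2}\le1$. The atoms of $\nu_\sigma$ are bounded by one, so (2.2) yields $t\tau n\le C$.

Finally, the definitions of $n$ and $\tau$ give $1/(\tau n)\le C\ell^{-1}\log(1+\sqrt{\ell/(k\delta)})$. This is a contradiction when $C_1$ is large. □

**THEOREM 1** (Regression a-span). *If $H$ is regular and contains the half-spaces, then with high probability*
$$cA_m\le\operatorname{asp}(H)\le CA_m .$$

PROOF. Define $R_*$ by $m^2R_*^{d+1}=\lambda$, so that $A_m=R_*\lambda/m$. Attach independent fair labels to the sample and apply Lemma 6 with $\rho=1/\lfloor1/R_*\rfloor$. It gives $w$ with $\|w\|_2^2\ge c\lambda/R_*$ and $D_H(w)\le C\lambda$. This proves the upper bound.

For the lower bound, take a uniform sample and $H=H_0$. We must show that
$$D(w)\le1\quad\text{implies}\quad\|w\|_2^2\le C/(R_*\lambda).\tag{2.3}$$
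Let $D(w)\le1$. Two thresholds on $x_d$ that differ only at $X_i$ show that $|w_i|\le1$.

*Step 1: typical spacings.* Put $V(\Lambda)=\{i:r_i\le\Lambda R_*\}$, $\Lambda_1=R_*^{-1/(16d)}$ and $R_1=\Lambda_1R_*$. Then
$$mR_1^d=m^{(9/8-d)/(d+1)+o(1)},\qquad m^3R_1^{2d}=R_*^{-1}m^{(5/4-d)/(d+1)+o(1)} .$$
Both powers of $m$ on the right are negative. First moment bounds therefore give, with high probability:

(i) $|V(\Lambda)|\le\lambda^2\Lambda^d/R_*$ for $\Lambda\in\{\lambda^{-2},\lambda^4,\Lambda_1\}$;

(ii) every ball of radius $R_1$ contains at most $C$ sample points;

(iii) at most $1/(R_*\lambda^2)$ points have two or more other points within distance $2R_1$.

The points in (iii) and those in $V(\lambda^{-2})$ contribute at most $2/(R_*\lambda^2)$ to $\|w\|_2^2$.

*Step 2: isolated points.* Let $\Lambda\in\{\lambda^4,\Lambda_1\}$, let $I$ be the complement of $V(\Lambda)$, and use the width $\delta=\sqrt\Lambda R_*$. By (ii) and Lemma 1(b), the matrix $[\kappa(X_i,X_l)]_{i\in I,\,l\ne i}$ has absolute row and column sums at most $C\Lambda^{-(d+1)/2}$. Since $w_i=Uw(X_i)-\sum_{l\ne i}\kappa(X_i,X_l)w_l$, Lemma 1(c) gives
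$$\|w_I\|_2\le C\delta^{-1/2}+C\Lambda^{-(d+1)/2}\big(\|w_I\|_2+|V(\Lambda)|^{1/2}\big).$$
With (i) and $\Lambda\ge\lambda^4$, this becomes
$$\|w_I\|_2^2\le C/(R_*\sqrt\Lambda).\tag{2.4}$$
In particular, the points outside $V(\lambda^4)$ contribute at most $C/(R_*\lambda^2)$.

*Step 3: close pairs.* Each remaining point has a single partner within $2R_1$, and no third point is within $R_1$ of either of them. Sort these points into $O(\log\lambda)$ classes by two criteria. The first is the scale $R=2^jR_*$, $j\in\mathbb Z$, with $R<r_i\le2R$. The second is the index and sign of the largest coordinate of the displacement to the partner.

By symmetry, consider a class whose displacements lie in $\mathcal D=\{v:R<v_d=|v|\le2R\}$. Its pairs are disjoint. With $\delta=R/4$, no slab contains both members of a pair. The expected number of sets of $k$ disjoint ordered sample pairs with displacement in $\mathcal D$ is at most $(Cm^2R^d/k)^k$. Hence, with high probability, each class has at most $N=Cm^2R^d$ points.

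Let $1/(R_*\lambda^2)\le k\le N$, and take $t$ from Lemma 3. Suppose that $k$ points of the class have $w_i\ge t$. Remove them and their partners, and let $V_0$ be the set of points left that have another such point within $R_1$. Then $V(\Lambda_1)$ consists of $V_0$ and the $k$ pairs, and $|V_0|\le\delta^{-15/14}$ by (i).

Let $\nu$ be the restriction of $w$ to $V(\Lambda_1)$. We have $|Tw|\le C$. By Lemma 1(c) and (2.4),
$$\int(Tw-T\nu)^2\,d\omega\le C\lambda^4R_*^{1/(32d)}\le\delta^{4\gamma}.$$
So the $k$ pairs are $t$-heavy relative to $V_0$.

Now fix the indices of $k$ disjoint pairs. Condition on all other points and on the event that the $k$ displacements lie in $\mathcal D$. Then $V_0$ is fixed, and the pairs satisfy the assumptions of Lemma 3. Thus the probability that some $k$ pairs are $t$-heavy, with $|V_0|\le\delta^{-15/14}$, is at most
$$(Cm^2R^d/k)^k\,e^{-k\sqrt\ell/3}\le e^{-k},$$
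because $m^2R^d/k$ is at most a power of $\lambda$. We may sum this over $k$ and over the classes.

Applying the conclusion to $w$ and $-w$, we see that the class contributes to $\|w\|_2^2$ at most
$$\frac2{R_*\lambda^2}+\frac C{\lambda^2}\sum_{k\le N}\log^2\Big(1+\sqrt{\frac\lambda{kR}}\Big)\le\frac2{R_*\lambda^2}+\frac{C2^{-j}}{R_*\lambda}\int_0^{C2^{j(d+1)}}\log^2(1+s^{-1/2})\,ds .$$
The integral is $O(2^{j(d+1)/2})$ for $j\le0$ and $O(1+j)$ for $j>0$. Since $d\ge2$, the sum over the classes is $O(1/(R_*\lambda))$. This proves (2.3). □

## 3. Boosting regression base learners.

In this section, norms and inner products are averages over the sample. Least squares boosting starts from $\hat F_0=0$. In round $t$ it adds the term $\alpha_th_t$, with $h_t\in H$, that most reduces $\|y-\hat F\|^2$.

**PROPOSITION 1** (Time needed to fit). *Under the assumptions of Theorem 1, the following hold with high probability.*

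(a) *$\|y-\hat F_t\|^2\le e^{-ctA_m}\|y\|^2$ for all responses $y$ and all $t$.*

(b) *Some $y$ has $\|y-\hat F_t\|>\|y\|/2$ for all $t<c/A_m$.*

PROOF. Round $s$ lowers the squared residual by $\alpha_s^2$, which is at least $\operatorname{asp}(H)$ times its current value. This gives (a), and also $\sum_{s\le t}|\alpha_s|\le\sqrt t\,\|y\|$.

For (b), let $y$ be a unit vector attaining the a-span. If $\|y-\hat F_t\|\le1/2$, then $1/2\le\langle y,\hat F_t\rangle\le\sqrt{t\operatorname{asp}(H)}$. □

REMARK 1. The lower bound of Theorem 1, and hence (a), also holds for any real-valued base space whose pointwise closure contains the half-spaces. Sigmoidal units are an example.

## 4. Angular span for classification.

A curved feature gives the slabs $d+1$ effective parameters, where half-spaces have $d$. The next lemma turns the extra parameter into a factor $\sqrt\ell$, where again $\ell=\log(1/\delta)$.

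**LEMMA 4** (Random signs). *Let $g$ be a curved feature, let $\eta=1/(32(d+1))$, and let $\delta$ be small. Suppose that points $y_i$ lie in distinct cells of a grid of mesh at least $\delta$. Suppose that each slab contains at most $n$ of them, where $\delta^{1-d+\eta}\le n\le\delta^{1-d-\eta}$. Put*
$$\mathcal N=\Big\{\nu:\frac{\sqrt n}{\delta\sqrt\ell}\,D(\nu)+\delta^\eta\|\nu\|\le1\Big\}.$$
*Then $E\sup_{\nu\in\mathcal N}\sum_i\sigma_i\,U\nu(y_i)\le C$ for independent uniform signs $\sigma_i$.*

PROOF. Let $q=d(d+3)/\eta$, and define $\tau>0$ by $q\tau^2n\|\psi\|_\infty^2=\eta\ell$. Put
$$W(\omega)=\frac1{2\tau\delta}\Big\{\prod_i\big(1+\tau\sigma_i\psi_\omega(y_i)\big)-\prod_i\big(1-\tau\sigma_i\psi_\omega(y_i)\big)\Big\}.$$
Both products are nonnegative and have mean one, so $E\int|W|\,d\omega\le C\sqrt n/(\delta\sqrt\ell)$. Expanding them gives
$$\int\psi_\omega(x)W(\omega)\,d\omega=\sum_i\sigma_i\kappa(y_i,x)+e(x),\tag{4.1}$$
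where
$$e(x)=\frac1{\tau\delta}\sum_{|J|\ge3\text{ odd}}\tau^{|J|}c_J(x)\prod_{i\in J}\sigma_i,\qquad c_J(x)=\int\psi_\omega(x)\prod_{i\in J}\psi_\omega(y_i)\,d\omega .$$
Integrate (4.1) against $\nu$ and use Lemma 1(a). It then suffices to show that $E\sup_x|e(x)|\le\delta^\eta$.

Let $\Gamma(\omega,\omega')=\sum_i\psi_\omega(y_i)\psi_{\omega'}(y_i)$, so that $|\Gamma|\le n\|\psi\|_\infty^2$. Allowing repeated indices only adds squares, and therefore
$$\sum_{|J|=s}c_J(x)^2\le\frac1{s!}\iint\psi_\omega(x)\psi_{\omega'}(x)\,\Gamma^s\,d\omega\,d\omega' .$$
The inequality of Bonami (1970) states that $\|\sum_Ju_J\prod_{i\in J}\sigma_i\|_q^2\le\sum_J(q-1)^{|J|}u_J^2$ for $q\ge2$. Together with $\sum_{s\ge3}u^s/s!\le u^3e^u$, it gives
$$\|e(x)\|_q^2\le C\tau^4\delta^{-1-\eta}\sup_\omega\int|\Gamma|^3\,d\omega' .$$

Put $\rho=\delta^{1-16\eta}$. The region $|\omega'-\omega|\le\rho$ contributes at most $Cn^3\rho^{d+1}$ to the integral. Outside it, $|\Gamma|\le C\delta^{1-d+8\eta}$. To see this, note that the $\delta$-balls around the points in $S_\omega\cap S_{\omega'}$ have bounded overlap, and apply Lemma 7 with $u=3\delta$. Also $\int\Gamma^2\,d\omega'\le C\delta n$ by Lemma 1(c). Hence
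$$\|e(x)\|_q^2\le C\ell^2\delta^{-\eta}\big(n\rho^{d+1}/\delta+\delta^{1-d+8\eta}/n\big)\le C\ell^2\delta^{6\eta}.$$

There are $O(\delta^{-d})$ points $y_i$, so by (4.1) the expected Lipschitz constant of $e$ is at most $C\delta^{-d-2}$. A net of mesh $\delta^{d+3}$ in the cube has $O(\delta^{-q\eta})$ points. Thus
$$E\sup_x|e(x)|\le C\delta^{-\eta}\ell\,\delta^{3\eta}+C\delta\le\delta^\eta .\qquad\square$$

**THEOREM 2** (Classification a-span). *With high probability:*

(a) *$c\,m^{-(d+1)/(2d)}\le\operatorname{asp}_c(H_0)\le C\,m^{-(d+1)/(2d)}$;*

(b) *$cB_m\le\operatorname{asp}_c(H)\le CB_m$, if $H$ is regular and contains $H_g$ for some curved feature $g$.*

PROOF. Matoušek (1995) proved that any $m$ points of $\mathbb R^d$ can be signed so that the sum over every half-space is $O(m^{1/2-1/(2d)})$. This gives the upper bound in (a). The upper bound in (b) is Lemma 6 with fair labels and $\rho=1/\lceil m^{1/d}\rceil$. For the lower bounds we take a uniform sample.

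*Step 1: a width for each point.* Let $R_0$ be the largest power of $1/2$ not exceeding $m^{-1/d}$. For a small constant $\varepsilon$, put
$$R_j=2^{-j}R_0,\qquad\delta_j=\varepsilon R_j/(1+j).$$
Let $I_0=\{i:r_i>R_0\}$, and let $I_j=\{i:R_j<r_i\le2R_j\}$ for $j\ge1$. Write $U_j$ and $\kappa_j$ for $U$ and $\kappa$ at width $\delta_j$.

A point of $I_j$ is farther than $R_j$ from all others. By Lemma 1(b), for each $l$,
$$\sum_j\sum_{i\in I_j\setminus\{l\}}|\kappa_j(X_i,X_l)|\le C\sum_j(\delta_j/R_j)^{d+1}\le\tfrac12 .$$
It follows that, for every $w$,
$$\|w\|_1\le2\sum_j\Sigma_j,\qquad\Sigma_j=\sum_{i\in I_j}|U_jw(X_i)|.\tag{4.2}$$
Lemma 1(c) and Cauchy–Schwarz give
$$\Sigma_j\le CD(w)\sqrt{|I_j|/\delta_j}.\tag{4.3}$$
Let $j_1=\lceil4\log_2\lambda\rceil$. Since $E|I_j|\le Cm2^{-jd}$, Markov's inequality shows that, with high probability and for all $w$,
$$\sum_{j>j_1}\Sigma_j\le D(w)\,m^{(d+1)/(2d)}/\lambda.\tag{4.4}$$

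*Step 2: counts in slabs.* Fix $j\le j_1$ and put $n_j=Cm^2R_j^{d+1}$. We claim that, except with probability $e^{-m^c}$, every set $\{|\varphi_\theta-b|\le3R_j\}$ contains at most $n_j$ points with $r_i\le4R_j$. For $j=0$ we claim this with no restriction on $r_i$.

Each such set, together with its $4R_j$-neighborhood, lies in one of polynomially many fixed sets of volume $O(R_j)$. By Chernoff's bound, such a fixed set receives at most $CmR_j$ points. This settles $j=0$. Now expose the sample in order. As long as that count is not exceeded, the next point falls within $4R_j$ of an earlier point of the set with probability at most $CmR_j^{d+1}$. Apply Chernoff's bound again, and repeat in reverse order. The claim follows because $n_j=m^{1-1/d-o(1)}$.

Taking $\theta=0$ and covering the cube by $O(1/R_j)$ slabs gives $|I_j|\le Cm2^{-jd}$. By (4.3),
$$\Sigma_j\le CD(w)\,m^{(d+1)/(2d)}\sqrt{1+j}\;2^{-j(d-1)/2}.$$
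With (4.2) and (4.4), this proves (a).

*Step 3: the gain from curvature.* Let $g$ be curved and let $j\le j_1$. In the grid of mesh $R_j$, let $\mathcal Q$ consist of the cells that hold exactly one sample point and, if $j\ge1$, are within $2R_j$ of another occupied cell. These cells contain all points of $I_j$. By Step 2, except with probability $e^{-m^c}$, every slab of width $\delta_j$ meets at most $n_j$ of them.

Condition on the cell of every sample point, and assume that this last property holds. The points $y_Q$, $Q\in\mathcal Q$, are then independent and uniform in their cells. For each fixed $\nu$,
$$E\sum_Q|U_j\nu(y_Q)|\le R_j^{-d}\int|U_j\nu|\,dx\le C(\delta_j/R_j)^d\|\nu\|,$$
where $C$ does not depend on $\varepsilon$.

Take $\mathcal N$ from Lemma 4 with $\delta=\delta_j$ and $n=n_j$. By symmetrization, contraction and that lemma,
$$E\sup_{\nu\in\mathcal N}\sum_Q\big\{|U_j\nu(y_Q)|-E|U_j\nu(y_Q)|\big\}\le C .$$
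On $\mathcal N$, Lemma 1(a) gives $|U_j\nu|\le m^{-(d+1)/(2d)+o(1)}$. By the bounded differences inequality, the supremum is at most $C+1$ except with probability $e^{-m^c}$. By homogeneity, for all $w$,
$$\Sigma_j\le C\Big\{\frac{\varepsilon^d}{(1+j)^d}+\delta_j^\eta\Big\}\|w\|_1+\frac{C(1+j)2^{-j(d-1)/2}}{\varepsilon B_m}\,D(w).$$
Sum over $j\le j_1$ and use (4.2) and (4.4). If $\varepsilon$ is small, the terms in $\|w\|_1$ can be absorbed on the left. This leaves $\|w\|_1\le CD(w)/B_m$, and $D(w)\le D_H(w)$. □

REMARK 2. Theorems 1 and 2(b) apply to the following spaces.

1. Euclidean balls, with $g(x)=\sum_kx_k^2$.
2. Signs of polynomials of a fixed degree at least two, with $g(x)=x_1^2$.
3. Signs of neural nets with a fixed number, at least two, of tanh nodes. One node supplies $g(x)=\tanh(x_1+1)$. Another supplies the affine part, since $s^{-1}\tanh(su)\to u$ as $s\to0$.
4. Signs of mixtures of two linear experts with a logistic gate, with $g(x)=e^{x_1}$.

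All four families are definable in the real exponential field, which is o-minimal [Wilkie (1996)]. Such families have finite VC dimension and a bounded number of sign changes on lines [van den Dries (1998)], so they are regular.

## 5. Boosting classification base learners.

Let $(X_i,Z_i)$ be i.i.d. with $Z_i\in\{\pm1\}$. Write $\mu(x)=P(Z=1\mid X=x)$, and let $L^*=E\min\{\mu(X),1-\mu(X)\}$ be the Bayes error. AdaBoost builds $\hat F_t=\sum_{s\le t}\alpha_sh_s$ by choosing each new term to minimize
$$e^{-\Lambda_t}=\frac1m\sum_ie^{-Z_i\hat F_t(X_i)} .$$
We assume exact minimization, with ties broken arbitrarily. Let $\hat\varepsilon_s$ be the weighted error in round $s$, and let $\beta_s=|1-2\hat\varepsilon_s|$ be the edge. The usual formulas give $\tanh|\alpha_s|=\beta_s$ and
$$\Lambda_t=\sum_{s\le t}\log\cosh\alpha_s\ge\frac12\sum_{s\le t}\beta_s^2 .\tag{5.1}$$

**COROLLARY 1** (Size of the weak edges). *Let $H$ be as in Theorem 2(b), and let $L^*>0$. With high probability, for all $t$,*
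$$\beta_t\ge cB_m\qquad\text{and}\qquad\sum_{s\le t}\beta_s^2\le C(1+tB_m^2).$$
*In particular, the root mean square edge has exact order $B_m$ at every time $t\ge B_m^{-2}$.*

PROOF. The first bound holds because $\beta_t\ge\operatorname{asp}_c(H)$.

For the second, Lemma 6 gives a set $I$ with $|I|\ge cm$ on which every $h\in H$ has correlation at most $CB_m$ in absolute value with the labels. In particular, no edge equals one. Jensen's inequality on $I$ gives $\Lambda_t\le C+CB_m\sum_{s\le t}|\alpha_s|$. Since $|\alpha|\le C(\sqrt{\log\cosh\alpha}+\log\cosh\alpha)$, we have $\sum_{s\le t}|\alpha_s|\le C(\sqrt{t\Lambda_t}+\Lambda_t)$. As $B_m\to0$, it follows that $\Lambda_t\le C(1+tB_m^2)$. Now use (5.1). □

Thus the a-span, which guards against the worst labels and weights, also gives the order of the edges that AdaBoost meets on noisy data.

## 6. Overfitting behavior for classification boosting.

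For VC base spaces with a sufficiently rich span, AdaBoost is consistent when stopped after $m^{1-\epsilon}$ rounds [Bartlett and Traskin (2007)]. Jiang (2002, Remark 5(d) and Section 8) left open what happens when it runs forever on random predictors with $d>1$. A perfect fit does not settle this, since an interpolating rule can be consistent. For the analogous question about the Laplace kernel, see Rakhlin and Zhai (2019). The argument below needs Theorem 2(b) with its exact logarithm.

**PROPOSITION 2** (Prediction error). *Let $H$ be as in Theorem 2(b), and suppose that $P\{\mu(X)\notin\{0,1/2,1\}\}>0$. With high probability, the prediction error of $\operatorname{sgn}\hat F_t$ is at least $L^*+c$ for all $t\ge CB_m^{-2}$.*

PROOF. We treat the case in which $\mathcal A=\{1/2+c_0\le\mu\le1-c_0\}$ has positive probability for some $c_0>0$. The other case is symmetric. Let $P_0$ be the law of $X$ given $X\in\mathcal A$ and $Z=-1$. It has a bounded density, and the excess error of $\operatorname{sgn}F$ is at least $cP_0(F<0)$. With high probability the sample contains $n=\lfloor cm\rfloor$ such observations $Y_1,\dots,Y_n$, which we may take to be i.i.d. from $P_0$.

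We begin with the margin argument of Schapire, Freund, Bartlett and Lee (1998). Put $\hat G=2\hat F_t/\Lambda_t$. Since $\log\cosh\alpha_s\ge|\alpha_s|\beta_s/2$, Corollary 1 places $\hat G$ in the class $\mathcal G$ of combinations of members of $H$ with total absolute coefficient at most $C/B_m$. The fraction of the sample with $Z_i\hat G(X_i)<1$ is at most $e^{-\Lambda_t/2}$. By (5.1), for $t\ge CB_m^{-2}$, at least $0.9n$ of the $Y_i$ have $\hat G(Y_i)\le-1$.

Take a grid of mesh $\rho=1/\lceil m^{1/d}/\varepsilon\rceil$. Draw each $Y_i'$ independently from $P_0$ conditioned on the cell of $Y_i$. Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, and put
$$\Xi=\sup_{G\in\mathcal G}\sum_i[G(Y_i')-G(Y_i)].$$
Each pair is exchangeable. By Lemma 5(a), a given $h\in H$ separates it with probability at most $C\rho$. Insert random signs, remove the truncation by contraction, and apply Lemma 5(b). For small $\varepsilon$ this gives
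$$E\Xi\le CB_m^{-1}\sqrt{n\rho\lambda}\le C\sqrt\varepsilon\,m\le0.1n .$$
By bounded differences, $E(\Xi\mid Y_1,\dots,Y_n)\le0.2n$ with high probability.

Let $q_i$ be the $P_0$-probability of $\{\hat G<0\}$ given the cell of $Y_i$. Testing $\Xi$ with $\hat G$ gives $0.2n\ge0.8n-2\sum_iq_i$. Hence $\sum_iq_i\ge0.3n$.

Finally, let $N_Q$ count the $Y_i$ in cell $Q$, and put $W=\sum_Q(N_Q-KnP_0(Q))_+$. For a large constant $K$,
$$EW\le\sum_{Q:P_0(Q)>0}\frac{EN_Q^2}{KnP_0(Q)}\le\frac{\rho^{-d}+n}K\le0.05n .$$
By bounded differences, $W\le0.1n$ with high probability. Since $\sum_iq_i\le W+KnP_0(\hat G<0)$, we obtain $P_0(\hat F_t<0)\ge1/(5K)$. None of the events used depends on $t$. □

## 7. Conclusions.

For a random sample, the positive advantage found by Jiang has a definite order, and that order depends very little on the base space. In regression it is the same for all regular spaces containing the half-spaces. In classification all such spaces lie within a factor of order $\sqrt{\log m}$ of one another, and a single curved feature reaches the top of this range. The analogy between the two problems does not extend to their rates: $A_m$ is polynomially smaller than $B_m^2$ in every dimension $d\ge2$.

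The dimension is fixed throughout, and we have not determined the constants. Our lower bounds do not cover axis-parallel trees of fixed size, which do not contain the half-spaces. Corollary 1 and Proposition 2 are proved only for spaces with a curved feature.

## APPENDIX

**Upper bounds for the angular spans.**

**LEMMA 5** (Separating pairs). *Let $H$ be regular.*

(a) *If the cube is divided into cells $Q$ of side $\rho$, then for every $h\in H$,*
$$\sum_Q\min\{\operatorname{vol}(Q\cap\{h=1\}),\operatorname{vol}(Q\cap\{h=-1\})\}\le C\rho .$$

(b) *Let $(Y_i,Y_i')$ be at most $m^2$ independent pairs, each exchangeable. Suppose that $\sum_iP\{h(Y_i)\ne h(Y_i')\}\le s$ for all $h\in H$, where $s\ge\lambda$. Then*
$$\sup_{h\in H}\Big|\sum_i\{h(Y_i)-h(Y_i')\}\Big|\le C\sqrt{s\lambda},$$
*both in expectation and with high probability.*

PROOF. (a) The term for $Q$ is at most $\operatorname{vol}(Q)$ times the probability that $h$ differs at two independent uniform points of $Q$. Move from one point to the other one coordinate at a time. On any axis-parallel line, $h$ is nonconstant in a bounded number of cells, of total length $O(\rho)$. Integrating over the lines proves the bound.

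(b) Let $N$ be the largest number of pairs separated by one $h$. By Sauer's lemma, $H$ has at most $m^C$ patterns on the points. Symmetrization and Hoeffding's inequality give $EN\le s+C\sqrt{\lambda EN}$, so $EN\le Cs$. Deleting a pair lowers $N$ by at most one, and at most $N$ deletions lower it at all. The Efron–Stein inequality therefore gives $\operatorname{Var}N\le EN$, so $N\le Cs$ with high probability.

Given the unordered pairs, their orientations are independent and fair. Hoeffding's inequality and a union bound then bound the supremum by $C\sqrt{N\lambda}$, in mean and with probability at least $1-1/m$. □

**LEMMA 6** (Hard weights). *Let $H$ be regular and $L^*>0$. Let $1/\rho$ be an integer, with $(\lambda/m^2)^{1/(d+1)}\le\rho\le m^{-1/d}$. With high probability there is a set $I$ of indices such that*
$$|I|\ge cm^2\rho^d,\qquad\sup_{h\in H}\Big|\sum_{i\in I}Z_ih(X_i)\Big|\le C\sqrt{m^2\rho^{d+1}\lambda}.$$

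PROOF. Let $f$ be the density of $X$ multiplied by $\min(\mu,1-\mu)$. Take a Poisson number of observations with mean $m/2$; with high probability this number is at most $m$. Thinning gives two independent Poisson processes of intensity $mf/2$, one for each label.

Use each cell of side $\rho$ that contains exactly one point of each process, and let $I$ collect these points. The mean $u_Q=(m/2)\int_Qf$ is bounded, so $Q$ is used with probability at least $cu_Q^2$. By Cauchy–Schwarz, $\sum_Qu_Q^2\ge cm^2\rho^d$. The cells are independent, so Chernoff's bound gives the size of $I$.

The pair in a used cell is exchangeable. Assign a pair of equal points to each unused cell. By Lemma 5(a), the expected number of pairs separated by any $h$ is at most $Cm^2\rho^{d+1}$. Now apply Lemma 5(b). □

**An estimate for curved slabs.**

**LEMMA 7** (Overlap). *Let $g$ be a curved feature, and let $\theta_0$ and $u$ be small. If $\Delta=|\omega-\omega'|>0$, then*
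$$\operatorname{vol}\{x\in[0,1]^d:|\varphi_\theta(x)-b|\le u,\ |\varphi_{\theta'}(x)-b'|\le u\}\le Cu\sqrt{u/\Delta}.$$

PROOF. Assume that the set is nonempty. Extend $g$ from a neighborhood of the cube to a compactly supported $C^2$ function. Write $x=(\bar x,x_d)$. The surface $\varphi_\theta=b$ is a graph $x_d=f(\bar x)$, and the first and second derivatives of $f$ are $O(\theta_0)$. Over $[0,1]^{d-1}$ this graph stays within $O(\theta_0+u)$ of the cube. So $G(\bar x)=g(\bar x,f(\bar x))$ satisfies $|\partial_1^2G|\ge c$ there.

Every point of our set has $|x_d-f(\bar x)|\le2u$ and $|e(\bar x)|\le Cu$, where
$$e(\bar x)=\sum_{k<d}(\theta_k'-\theta_k)x_k+(\theta_d'-\theta_d)G(\bar x)-(b'-b).$$
Let $K\ge1$ bound $G$ and its first derivatives. There are three cases.

- If $|\theta_d'-\theta_d|\ge\Delta/(8dK)$, then $|\partial_1^2e|\ge c\Delta$.
- If not, but $|\theta_k'-\theta_k|\ge\Delta/(4d)$ for some $k<d$, then $|\partial_ke|\ge\Delta/(8d)$.
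- Otherwise $|b'-b|=\Delta$ and $|e|\ge\Delta/2$.

In each case, $\{|e|\le Cu\}$ has measure at most $C\sqrt{u/\Delta}$ in $[0,1]^{d-1}$. □
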